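# Optimal Frequency Choice for Density-Weighted Covariances with a Shifted Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how rare the hard cases are in estimating a density-weighted conditional covariance. The conditioning variables lie on a $k$-dimensional torus and have a density of Sobolev smoothness above $k/2$, and the errors have exponential tails. The two regression functions are bounded and have Sobolev smoothness $t\le s$. We take $0<\alpha=s+t<k/2$, so that $\sqrt N$ consistency is impossible in the worst case. The smoother regression is translated by an unknown vector.

When mean squared error is averaged over an unknown distribution of shifts with Frostman exponent $D<k-2\alpha$, its minimax value is $N^{-4\alpha/(2\alpha+k-D)+o(1)}$. When $D>k-2\alpha$ it is $O(1/N)$. No kernel and bandwidth fixed in advance achieve any of this gain. A kernel whose frequencies are selected from the data achieves all of it.

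For one fully automatic estimator, the shifts at which the rate $N^{-\rho}$ fails have Hausdorff dimension at most $k-2\alpha(1-\rho)/\rho$, for $2\alpha/(2\alpha+k)\le\rho\le1/2$. For every estimator there is a model in which the dimension is at least this large, for all such $\rho$ at once.

Keywords: density-weighting; semiparametric estimation; kernel choice; smoothed analysis; exceptional sets.

JEL classification codes: C13; C14.

## 1. Introduction

Many semiparametric estimators are averages of nonparametric estimates, and averaging changes the way smoothing bias matters. Powell and Stoker (1994) made this precise for density-weighted averages. With bandwidth $h$, the part of mean squared error due to smoothing has order

$$h^{2\alpha}+N^{-2}h^{-\gamma},\tag{1.1}$$

with minimum $N^{-4\alpha/(2\alpha+\gamma)}$. They also observed that the average is affected only by the *mean* of the pointwise bias, so that biases of opposite sign cancel.

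For a conditional covariance given $k$ variables, $\gamma=k$, and $\alpha=s+t$ is the total smoothness of the two regression functions. Robins, Li, Tchetgen and van der Vaart (2008) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) showed that the resulting rate is minimax when $2\alpha<k$, even if the design density is known. Their least favorable models allow no cancellation, because the two regressions oscillate in step. A worst-case bound does not say whether such models are common, or how much can be gained at the others.

We answer both questions by sliding one regression past the other and measuring the set of positions at which estimation is hard. The upper bounds assume a smooth design density on a torus, bounded regressions and exponential error tails. They also assume that the regression being moved is the smoother one. For $0<\alpha<k/2$ there are three findings.

1. If the shift is drawn from a distribution with exponent $D$, in the sense of (2.4) below, then (1.1) can be attained with $\gamma=k-D$ whenever $2\alpha\le k-D$, up to a factor $N^{o(1)}$. If $2\alpha>k-D$, mean squared error is $O(1/N)$. The distribution of the shift need not be known. For $2\alpha<k-D$, no estimator has a better exponent uniformly over such distributions (Propositions 4.1 and 4.3).

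2. For a single automatic estimator, the shifts at which the rate $N^{-\rho}$ fails have Hausdorff dimension at most
$$d(\rho)=k-2\alpha\,\frac{1-\rho}{\rho},\qquad \rho_*\equiv\frac{2\alpha}{2\alpha+k}\le\rho\le\frac12 .\tag{1.2}$$
No estimator can guarantee a smaller dimension at any $\rho$ (Propositions 4.2 and 4.4). The classical minimax rate is the endpoint $d(\rho_*)=0$. At the other end, $d(1/2)=k-2\alpha$ is the amount by which the classical smoothness condition is violated.

3. The gain cannot be had by tuning a bandwidth in advance. For any nonrandom kernel the worst-case rate remains, even when the shift is uniform on the whole torus (Proposition 3.1).

Related work on $\sqrt N$ consistency includes Liu, Mukherjee, Newey and Robins (2017), Newey and Robins (2018), and McClean, Balakrishnan, Kennedy and Wasserman (2024), who work above the threshold $2\alpha=k$. Gu, Yin, Cai and Fan (2026) sharpen worst-case bias bounds for general first-step estimators. Closest in spirit is the discussion by Ritov, Bickel, Gamst and Kleijn (2014) of how independent priors on two nuisance functions treat their alignment as negligible. Here both functions are arbitrary, and only a finite-dimensional shift varies.

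Averaging a worst case over a perturbation is the idea behind the randomly shifted quadrature of Cranley and Patterson (1976) and the smoothed analysis of Spielman and Teng (2004). Measuring exceptional sets of Fourier series by capacity goes back to Beurling (1940). Our selection rule combines penalized estimation of quadratic functionals (Laurent and Massart 2000), the energy increment argument of regularity lemmas (Frieze and Kannan 1999), and Maurey's sampling argument (Pisier 1981). The main difficulty is that the relevant Fourier coefficients are too small to be detected one at a time. They have to be found in groups, and the groups are unknown.

Section 2 sets out the problem. Section 3 gives the assumptions and constructs the kernel. Section 4 derives the rates, the dimensions and the matching lower bounds. Section 5 treats ratios, and Section 6 concludes. Each proposition is stated after the argument that proves it.

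## 2. The Estimation Problem and Examples

We observe an i.i.d. sample $z_i=(y_i,x_i,w_i)$, $i=1,\dots,N$, from

$$x=\mu(w)+v,\qquad y=g(w+\tau)+u,\qquad E[u|w]=E[v|w]=0.\tag{2.1}$$

Here $x$ and $y$ are scalars, and $w$ has density $f$ on $\mathbf T^k=\mathbf R^k/\mathbf Z^k$. The distribution of $(w,u,v)$ does not depend on the shift $\tau\in\mathbf T^k$. That distribution, the Borel functions $\mu$ and $g$, and $\tau$ are all unknown. One value of $\tau$ applies to the whole sample. We write $P_\tau$ and $E_\tau$ for probability and expectation, and $g_\tau=g(\cdot+\tau)$. The parameter of interest is

$$\delta_0=E[f(w)\,\mathrm{Cov}(x,y|w)]=E[f(w)uv].\tag{2.2}$$

As in Example 2.3 of Powell and Stoker, we use second order U-statistics with

$$p(z_i,z_j)=\tfrac12\,\mathcal K(w_i-w_j)(x_i-x_j)(y_i-y_j).\tag{2.3}$$

For $\xi\in\mathbf Z^k$ let $e_\xi(w)=\exp(2\pi\mathrm i\,\xi'w)$, and let $|\xi|$ be the maximum norm. Our kernels have the form $\mathcal K_S=\sum_{\xi\in S}e_\xi$, for a finite set of frequencies $S=-S$. A conventional bandwidth $h$ corresponds to $S=\{|\xi|\le1/h\}$.

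Performance is measured in two ways. The first averages mean squared error over a probability measure $\lambda$ on shifts. We say that $\lambda$ has *exponent* $D\in[0,k]$, with constant $M$, if

$$\lambda(\text{any cube of side }h)\le Mh^D,\qquad 0<h\le1.\tag{2.4}$$

The second involves no randomness in $\tau$. For a sequence of estimators $\tilde\delta$, define the exceptional set

$$\mathcal X_\rho(\tilde\delta)=\{\tau:\ N^\rho(\tilde\delta-\delta_0)\text{ is not bounded in }P_\tau\text{-probability}\}.\tag{2.5}$$

This is a Borel set, because the probability of any event is a Borel function of $\tau$.

The two measures are linked by Frostman's lemma (Mattila 1995, Chapter 8). A Borel set of Hausdorff dimension greater than $D$ carries a probability measure with exponent $D$. Conversely, a set carrying such a measure has dimension at least $D$.

**Example 2.1.** *(No Perturbation):* A point mass has exponent $0$. This gives the usual minimax problem.

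**Example 2.2.** *(Uncertain Location in Some Directions):* Suppose that $D$ coordinates of $\tau$ have a bounded joint density, possibly with very small support. Then $\lambda$ has exponent $D$. The investigator need not know which coordinates these are. Distributions on curved surfaces and on fractal sets are covered in the same way.

**Example 2.3.** *(Partially Linear Model):* If $y=\beta_0x+g(w+\tau)+u$ with $E[u|x,w]=0$, then $(y-\beta_0x,x,w)$ obeys (2.1) with $\delta_0=0$. We return to this model in Section 5.

## 3. The "Spectral" Structure of Density-Weighted Covariances

### 3.1. Assumptions, Bias and Variance

Let $\hat\phi(\xi)$ denote the Fourier coefficients of a function $\phi$. Write $\|\phi\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product, and $\|\phi\|_s^2=\sum_\xi(1+|\xi|)^{2s}|\hat\phi(\xi)|^2$.

**Assumption 1.** *(Design and Errors):* $\|f\|_{s_0}\le M$ for some $s_0>k/2$. Also $E[e^{|u|/M}|w]\le M$ and $E[e^{|v|/M}|w]\le M$.

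**Assumption 2.** *(Regressions):* The quantities $\sup|\mu|$, $\sup|g|$, $\|\mu\|_t$ and $\|g\|_s$ are at most $M$, where $0\le t\le s$ and $0<\alpha\equiv s+t<k/2$.

We take $M$ larger than a suitable constant depending on $k$, so that the examples used for lower bounds are admissible. Assumption 1 implies $\sum|\hat f(\xi)|\le C$. No lower bound on $f$ is needed.

Put

$$\ell=\lfloor\log_2N\rfloor,\qquad \bar N=2^\ell,\qquad L=\ell^{\log\ell}.$$

Thus $L=N^{o(1)}$, and $L$ eventually exceeds every power of $\ell$. The notation $X\lesssim Y$ means $X\le\ell^CY$. Inequalities are asserted for large $N$. In the upper bounds, the constants $C$ and the meaning of "large" depend only on $k,s,t,s_0,M$ and $D$.

Let $\Pi$ be convolution with $\mathcal K$, and let $\chi_\tau(w)=E_\tau[xy|w]$. The conditional expectation of (2.3) given $z_i=z$ is

$$r(z)=\tfrac12\big[xy\,\Pi f-x\,\Pi(fg_\tau)-y\,\Pi(f\mu)+\Pi(f\chi_\tau)\big](w).\tag{3.1}$$

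Replacing $\Pi$ by the identity gives $r_0(z)=\frac12f(w)(uv+E[uv|w])$, which has mean $\delta_0$. The bias of the U-statistic is therefore

$$\mathrm{Bias}(\tau)=\langle fg_\tau,(I-\Pi)(f\mu)\rangle-\langle f\chi_\tau,(I-\Pi)f\rangle.\tag{3.2}$$

For $\mathcal K=\mathcal K_S$, the operator $\Pi$ is an orthogonal projection. Hence $|\mathrm{Bias}(\tau)|\le C$, $E_\tau r^2\le C$ and $E_\tau p^2\le C\|\mathcal K_S\|^2=C|S|$. The variance of the U-statistic is

$$\binom N2^{-1}\big[2(N-2)\mathrm{Var}(r)+\mathrm{Var}(p)\big]\le C\Big(\frac1N+\frac{|S|}{N^2}\Big).\tag{3.3}$$

These formulae show why the kernel has to depend on the data. Take $f=1$, and let $u,v$ be independent standard normal variables, independent of $w$. Let $\mathcal K$ be any nonrandom, real, even kernel with $\int\mathcal K=1$ and $\|\mathcal K\|^2=b<\infty$. Conditioning on $(w_i,w_j)$ gives $\mathrm{Var}(p)\ge b$, so the variance of the estimator is at least $b/N^2$.

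At most $4b$ frequencies have $\hat{\mathcal K}(\xi)>1/2$. Some $\xi\ne0$ with $|\xi|\le C(1+b)^{1/k}$ therefore has $\hat{\mathcal K}(\xi)\le1/2$. Let $\mu$ and $g$ equal $\cos(2\pi\xi'w)$ multiplied by $(1+|\xi|)^{-t}$ and $(1+|\xi|)^{-s}$ respectively. Then (3.2) equals

$$\tfrac12\,(1-\hat{\mathcal K}(\xi))(1+|\xi|)^{-\alpha}\cos(2\pi\xi'\tau).$$

Its mean square over uniform $\tau$ is at least $C^{-1}(1+b)^{-2\alpha/k}$. Minimizing the sum of the two bounds over $b$ proves

**Proposition 3.1.** *For every nonrandom, real, even, square integrable kernel with integral one, there is a model satisfying Assumptions 1 and 2 in which the mean squared error of the U-statistic, averaged over uniform $\tau$, is at least $C^{-1}N^{-4\alpha/(2\alpha+k)}$.*

### 3.2. Patterns of Frequencies

Let $a_\xi=E[x\,e_{-\xi}(w)]$ be the Fourier coefficients of $f\mu$. Define the *energy* of a set of frequencies $U$ as

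$$\mathcal E(U)=\sum_{\xi\in U}|a_\xi|^2.$$

For a measure $\nu$, write $\check\nu(\xi)=\int e_\xi\,d\nu$. Section 4 shows that the averaged squared bias is controlled by sums of the form $\sum_{\xi\notin S}|a_\xi|^2|\check\nu(\xi)|^2$. The measure $\nu$ is unknown, but the sets on which $|\check\nu|$ is large have short descriptions, and we can search over those.

We work in one shell $\Xi_j=\{2^{j-1}<|\xi|\le2^j\}$ at a time, with $1\le j\le\ell^2$. A *pattern of order* $H\ge1$ is a set

$$T=\Big\{\xi\in\Xi_j:\ \Big|\sum_{l=1}^{H'}e_\xi(\tau_l)\Big|\ge2\ell^2\sqrt H\Big\},\qquad H'\le H,\tag{3.4}$$

where the points $\tau_l\in\mathbf T^k$, not necessarily distinct, lie on the grid of mesh $2^{-2\ell^2}$. Every pattern satisfies $T=-T$.

For $U\subset\Xi_j$, let $H(U)$ be the least total order of a collection of patterns with union $U$. Set $H(\emptyset)=0$, and $H(U)=\infty$ if there is no such collection. A collection of total order $H$ is specified by dividing $H$ slots into groups and filling each slot with a grid point or a blank. Hence

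$$\#\{U:H(U)=H\}\le\exp(C\ell^2H).\tag{3.5}$$

Fix a *budget* $b$ and an *energy level* $A$ from the lists

$$b\in\mathcal B=\{2^i\bar N/L^2:0\le i\le\ell\},\qquad A\in\mathcal A=\{\ell2^{-i}:0\le i\le k\ell^2\}.$$

Define the *cost* of $U$ as

$$c(U)=\Lambda H(U)+\frac Ab|U|,\qquad \Lambda=L\Big(\frac1{\bar N}+\frac b{A\bar N^2}\Big).\tag{3.6}$$

Cost is subadditive under unions. We seek a set $S$ such that

$$\mathcal E(T\setminus S)\le3c(T)\quad\text{for every pattern }T\subset\Xi_j.\tag{3.7}$$

To see what (3.7) delivers, let $\nu$ be a positive measure of mass at most one, and let $H\le\bar N$. Make $H$ independent draws. Each yields a point distributed according to $\nu$, or a blank with probability $1-\nu(\mathbf T^k)$. By Hoeffding's inequality,

$$\Pr\Big\{\Big|H^{-1}\sum_le_\xi(\tau_l)-\check\nu(\xi)\Big|>\frac{\ell^2}{2\sqrt H}\Big\}\le4e^{-\ell^4/16}.$$

Since $|\Xi_j|\le e^{C\ell^2}$, some outcome avoids this event for all $\xi\in\Xi_j$. Rounding its points to the grid changes each average by at most $C2^{-\ell^2}\le\ell^2/(2\sqrt H)$.

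Apply this with $H=2^i$, and put $\pi_i=9\ell^42^{-i}$. For $i=1,\dots,\ell$ we obtain a pattern $T_i$ of order $2^i$ with

$$\{\xi\in\Xi_j:|\check\nu(\xi)|^2\ge\pi_i\}\subset T_i\subset\{\xi\in\Xi_j:|\check\nu(\xi)|^2\ge\pi_i/9\}.$$

The second inclusion gives $\pi_i|T_i|\le9\sum_{\Xi_j}|\check\nu|^2$. Because $|\check\nu|^2\le1<\pi_0$, the first gives

$$|\check\nu|^2\le\pi_\ell+2\sum_{i=1}^\ell\pi_i1_{T_i}\quad\text{on }\Xi_j.$$

Multiply by $|a_\xi|^2$, sum over $\Xi_j\setminus S$, and apply (3.7) to each $T_i$. Since $\pi_i2^i=9\ell^4$ and $\pi_\ell A\lesssim\Lambda$, we obtain

**Proposition 3.2.** *Suppose that $\mathcal E(\Xi_j)\le A$ and that $S$ satisfies (3.7). Then every positive measure $\nu$ of mass at most one satisfies*

$$\sum_{\xi\in\Xi_j\setminus S}|a_\xi|^2|\check\nu(\xi)|^2\lesssim\Lambda+\frac Ab\sum_{\xi\in\Xi_j}|\check\nu(\xi)|^2.\tag{3.8}$$

### 3.3. Selecting the Frequencies

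We now construct a set satisfying (3.7). Let $n=\lfloor\bar N/\ell^2\rfloor$. Reserve the first $2\ell n=o(N)$ observations on $(x,w)$ as a training sample, and divide them into $\ell$ pairs of subsamples of size $n$. For given $(j,A,b)$, let

$$\mathcal U=\{U\subset\Xi_j:c(U)\le4A\}.$$

Members of $\mathcal U$ have $|U|\le4b$ and $\ell^3H(U)\le4\ell^4\bar N/L\le n$.

Start from $S_0=\emptyset$. Round $m=1,\dots,\ell$ uses the $m$th pair $(I,I')$ of subsamples and has three steps.

(i) Compute $\tilde a_\xi=n^{-1}\sum_{i\in I}x_ie_{-\xi}(w_i)$.

(ii) For each nonempty $U\in\mathcal U$, form the real function $\tilde\phi=\sum_{\xi\in U\setminus S_{m-1}}\tilde a_\xi e_\xi$. Divide $I'$ into $\ell^3H(U)$ equal blocks of the largest possible size. Let $\hat{\mathcal E}_m(U)$ be the median of the block averages of $x_i\tilde\phi(w_i)$. Set $\hat{\mathcal E}_m(\emptyset)=0$.

(iii) With $\omega_m=1+m/\ell$, choose $U_m\in\mathcal U$ to maximize $\hat{\mathcal E}_m(U)-\omega_mc(U)$, breaking ties by a fixed rule. Put $S_m=S_{m-1}\cup U_m$.

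The output $S_\ell$ has at most $4\ell b$ elements. Several rounds are used because the estimation error for a large selected set can conceal a small pattern that was missed. We show that the energy picked up in successive rounds shrinks geometrically.

**Accuracy of the energy estimates.** Let $\varepsilon=1/(36\ell)$. We claim that, on an event $\mathcal G_\ell$ of probability at least $1-\bar N^{-2}$,

$$|\hat{\mathcal E}_m(U)-\mathcal E(U\setminus S_{m-1})|\le\varepsilon\,[\mathcal E(U\setminus S_{m-1})+c(U)]\tag{3.9}$$

for all $j,A,b,m$ and all $U\in\mathcal U$. There are at most $\ell^C$ choices of $(j,A,b,m)$. We fix one and condition on the earlier rounds. Every failure probability below is smaller than any power of $1/N$.

The exponential moment bound and Bernstein's inequality give, with high probability,

$$\max_{i\in I}|x_i|\le\ell^2,\qquad \max_{|\xi|\le2^{\ell^2}}|\tilde a_\xi-a_\xi|^2\le\ell^3/n.\tag{3.10}$$

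We also use the restricted isometry theorem of Rudelson and Vershynin (2008), in the form of Foucart and Rauhut (2013, Theorem 12.31). Consider $J$ orthonormal functions bounded by one, and $n'\ge Cq\log^4J$ independent points from the underlying probability measure. With probability at least $1-J^{-\log^3J}$, every linear combination $\phi$ of at most $q$ of the functions has sum of squared moduli over these points at most $2n'\|\phi\|^2$.

Apply this to the $e_\xi$ with $|\xi|\le2^{\ell^2}$, taking $q=\lfloor4b\rfloor$ and $n'=\lceil\ell^9(n+b)\rceil$. Since $f\le C$, rejection sampling realizes $\{w_i:i\in I\}$ as a subset of $n'$ uniform points, except with probability $e^{-n}$. With high probability, then,

$$\sum_{i\in I}|\phi(w_i)|^2\le2n'\|\phi\|^2\quad\text{for all }\phi\text{ with at most }4b\text{ frequencies, all in }\Xi_j.\tag{3.11}$$

Now fix a nonempty $U\in\mathcal U$. Write $H=H(U)$, $\mathcal E=\mathcal E(U\setminus S_{m-1})$ and $\phi=\sum_{U\setminus S_{m-1}}a_\xi e_\xi$. Put $Y_i=x_i\phi(w_i)$, so that $EY_i=\mathcal E$ and $EY_i^2\le C\mathcal E$. Given the subsample $I$, the variables averaged in step (ii) have mean

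$$\langle f\mu,\tilde\phi\rangle=n^{-1}\sum_{i\in I}Y_i\equiv\bar Y$$

and variance at most $C\|\tilde\phi\|^2$.

First compare $\bar Y$ with $\mathcal E$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. It implies

$$E\exp\Big\{\pm\eta\sum_{i\in I}(Y_i-\mathcal E)-\frac{\eta^2}2\sum_{i\in I}(Y_i^2+EY_i^2)\Big\}\le1$$

for every $\eta>0$. Under (3.10) and (3.11), the second sum is at most $4\ell^4n'\mathcal E$. Take $\eta=\varepsilon n/(4\ell^4n')$ and apply Markov's inequality. Outside a further event of probability $2e^{-\ell^3H}$,

$$|\bar Y-\mathcal E|\le\frac\varepsilon2\mathcal E+\frac{4\ell^7n'H}{\varepsilon n^2}.\tag{3.12}$$

Next compare the median with $\bar Y$. Apply Chebyshev's inequality within blocks and Hoeffding's inequality to the number of inaccurate blocks. The median is within $C\|\tilde\phi\|(\ell^3H/n)^{1/2}$ of $\bar Y$, except with probability $e^{-\ell^3H/8}$. By (3.10), $\|\tilde\phi\|^2\le2\mathcal E+2\ell^3|U|/n$. Therefore

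$$|\hat{\mathcal E}_m(U)-\bar Y|\le\frac\varepsilon2\mathcal E+\frac{C\ell^3H}{\varepsilon n}+\frac{C\ell^3\sqrt{H|U|}}n.\tag{3.13}$$

By (3.5), the failure probabilities for (3.12) and (3.13), summed over $U$, are at most $e^{-\ell^3/16}$. Finally, (3.6) and $A\le\ell$ give

$$c(U)\ge\frac L\ell H\Big(\frac1{\bar N}+\frac b{\bar N^2}\Big),\qquad c(U)\ge\frac{2\sqrt{LH|U|}}{\bar N}.$$

The terms of (3.12) and (3.13) that do not contain $\mathcal E$ thus sum to at most $\ell^CL^{-1/2}c(U)\le\varepsilon c(U)$. This proves (3.9).

**Convergence of the rounds.** Assume (3.9) and $\mathcal E(\Xi_j)\le A$. Put $\mathcal E_m=\mathcal E(U_m\setminus S_{m-1})$ and $c_m=c(U_m)$. Comparing $U_m$ with the empty set in step (iii) gives $(\omega_m-\varepsilon)c_m\le(1+\varepsilon)\mathcal E_m$. Hence

$$c_m\le2\mathcal E_m\le2A,\qquad \omega_mc_m\le(1+3\varepsilon)\mathcal E_m.\tag{3.14}$$

If $c(V)\le2A$, then $U_m\cup V\in\mathcal U$. Comparing $U_m$ with this set gives

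$$(1-\varepsilon)[\mathcal E_m+\mathcal E(V\setminus S_m)]-(\omega_m+\varepsilon)[c_m+c(V)]\le(1+\varepsilon)\mathcal E_m-(\omega_m-\varepsilon)c_m.$$

By (3.14), this implies

$$(1-\varepsilon)\,\mathcal E(V\setminus S_m)\le(\omega_m+\varepsilon)c(V)+6\varepsilon\mathcal E_m.\tag{3.15}$$

For $m<\ell$, take $V=U_{m+1}$. Since $\omega_m/\omega_{m+1}\le1-1/(2\ell)=1-18\varepsilon$, (3.14) yields

$$(\omega_m+\varepsilon)c_{m+1}\le(1-13\varepsilon)\mathcal E_{m+1}.$$

Substitution in (3.15) gives $\mathcal E_{m+1}\le\mathcal E_m/2$. It follows that $\mathcal E_\ell\le2A/\bar N\le\Lambda$.

Every nonempty pattern $T$ has $c(T)\ge\Lambda$. If $c(T)\le2A$, then (3.15) with $m=\ell$ gives

$$(1-\varepsilon)\mathcal E(T\setminus S_\ell)\le(2+7\varepsilon)c(T),$$

which implies (3.7). If $c(T)>2A$, then (3.7) follows from $\mathcal E(\Xi_j)\le A$. We have proved

**Proposition 3.3.** *Under Assumptions 1 and 2, on an event $\mathcal G_\ell$ of probability at least $1-\bar N^{-2}$, the output $S_\ell$ satisfies (3.7) for every $(j,A,b)$ with $\mathcal E(\Xi_j)\le A$.*

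## 4. Analysis of the Density-Weighted Covariance

### 4.1. The Optimal Number of Frequencies

For $b\in\mathcal B$, let $j_0=\lceil k^{-1}\log_2b\rceil$. Define $S(b)$ as the union of the cube $\{|\xi|\le2^{j_0}\}$ and the outputs of Section 3.3 for all $j_0<j\le\ell^2$ and all $A\in\mathcal A$. Then $|S(b)|\lesssim b$. Enlarging a set preserves (3.7), so Proposition 3.3 applies to $S(b)$.

Let $\hat\delta(b)$ be the U-statistic with kernel $\mathcal K_{S(b)}$, computed from the observations outside the training sample. Let $\mathrm{Bias}_b(\tau)$ be its bias given the training sample. The distribution of the training sample does not involve $\tau$, and it depends on $N$ only through $\ell$.

Let $\lambda$ satisfy (2.4), and put $\gamma=k-D$. We bound the $L^2(\lambda)$ norm of (3.2) on $\mathcal G_\ell$. The second term of (3.2) is at most $Cb^{-s_0/k}$ in absolute value. The first is

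$$\sum_{j>j_0}\langle fg_\tau,\phi_j\rangle,\qquad \phi_j=\sum_{\xi\in\Xi_j\setminus S(b)}a_\xi e_\xi.$$

For each $j$, write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\zeta|\le2^{j-2}$. Then $\sup|f_1|\le C$ and $\|f_2\|\le C2^{-js_0}$. The coefficients of $f_1\mu$ in $\Xi_j$ involve only frequencies of $\mu$ above $2^{j-2}$. Hence

$$\mathcal E(\Xi_j)\le C2^{-2jt}.\tag{4.1}$$

For $j\le\ell^2$ we may therefore use the energy level $A_j=\ell2^{-\lceil2jt\rceil}\in\mathcal A$.

The part $f_2$ contributes at most $C2^{-js_0}$ to $\langle fg_\tau,\phi_j\rangle$. The part $f_1$ contributes

$$\sum_{|\zeta|\le2^{j-2}}\hat f(\zeta)e_{-\zeta}(\tau)F_\zeta(\tau),\qquad F_\zeta(\tau)=\sum_{\xi\in\Xi_j\setminus S(b)}\bar a_\xi\,\hat g(\xi-\zeta)e_\xi(\tau).$$

Since $\sum|\hat f(\zeta)|\le C$, it suffices to bound each $F_\zeta$. Note that $\sum_{\xi\in\Xi_j}|\hat g(\xi-\zeta)|^2\le C2^{-2js}$. Use duality in $L^2(\lambda)$, split the dual function into four nonnegative parts, and apply the Cauchy–Schwarz inequality in $\xi$. This gives

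$$\int|F_\zeta|^2d\lambda\le C2^{-2js}\sup_\nu\sum_{\xi\in\Xi_j\setminus S(b)}|a_\xi|^2|\check\nu(\xi)|^2.\tag{4.2}$$

The supremum is over $d\nu=\eta\,d\lambda$ with $\eta\ge0$ and $\int\eta^2d\lambda\le1$. Each such $\nu$ has mass at most one.

These measures obey a standard estimate (cf. Strichartz 1990):

$$\sum_{|\xi|\le K}|\check\nu(\xi)|^2\le CK^\gamma,\qquad K\ge1.\tag{4.3}$$

To verify it, insert the weights $\exp(-\pi\xi'\xi/K^2)$ and use Poisson summation. The left side is then at most

$$C\iint\Theta(\tau-\sigma)\eta(\tau)\eta(\sigma)\,d\lambda(\tau)\,d\lambda(\sigma),\qquad \Theta(\tau)=K^k\sum_{z\in\mathbf Z^k}e^{-\pi K^2(\tau+z)'(\tau+z)}.$$

Dividing space into cubes of side $1/K$ shows that $\int\Theta(\tau-\sigma)d\lambda(\sigma)\le CK^{k-D}$. Then (4.3) follows from $2\eta(\tau)\eta(\sigma)\le\eta(\tau)^2+\eta(\sigma)^2$.

The sum in (4.2) is bounded by $\mathcal E(\Xi_j)$, and also by (3.8) combined with (4.3). Because $t\le s$, we have $2^{-2js}/A_j\le2$. For $j_0<j\le\ell^2$ this yields

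$$\int\langle fg_\tau,\phi_j\rangle^2d\lambda\lesssim b^{-2s_0/k}+L\Big(\frac{b^{-2s/k}}N+\frac b{N^2}\Big)+2^{-2j\alpha}\min\Big\{1,\frac{2^{j\gamma}}b\Big\}.$$

If $2\alpha\le\gamma$, the minimum is at most $(2^{j\gamma}/b)^{2\alpha/\gamma}$, so the last term is at most $b^{-2\alpha/\gamma}$. If $2\alpha>\gamma$, the last term is at most $b^{-1-(2\alpha-\gamma)/k}$, since $2^{jk}\ge b$.

For $j>\ell^2$, (4.1) and the Cauchy–Schwarz inequality give $|\langle fg_\tau,\phi_j\rangle|\le C2^{-j\alpha}$. These terms sum to less than $1/N$. Adding the shells by Minkowski's inequality, we find that on $\mathcal G_\ell$

$$\int\mathrm{Bias}_b(\tau)^2d\lambda\lesssim b^{-\kappa}+L\Big(\frac{b^{-2s/k}}N+\frac b{N^2}\Big),\tag{4.4}$$

where

$$\kappa=\begin{cases}2\alpha/\gamma,&2\alpha\le\gamma,\\ \min\{1+(2\alpha-\gamma)/k,\ 2s_0/k\}>1,&2\alpha>\gamma.\end{cases}$$

Now add the variance (3.3). The complement of $\mathcal G_\ell$ contributes only $O(N^{-2})$ to the expected squared bias. When $2\alpha\le\gamma$, the substitution $b=h^{-\gamma}$ turns the total into $N^{o(1)}(N^{-1}+h^{2\alpha}+N^{-2}h^{-\gamma})$. This is (1.1) with $\gamma=k-D$.

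Let $b^+$ be the smallest element of $\mathcal B$ that is at least $\bar N^{2/(1+\kappa)}$. When $\kappa>1$, it is eventually $b_0\equiv\bar N/L^2$. In that case (4.4) and $s>0$ give

$$\bar N\int\mathrm{Bias}_{b_0}(\tau)^2d\lambda\lesssim1/L\quad\text{on }\mathcal G_\ell,\qquad |S(b_0)|=o(N).\tag{4.5}$$

These calculations establish

**Proposition 4.1.** *Uniformly over models satisfying Assumptions 1 and 2 and measures $\lambda$ satisfying (2.4),*

$$\int E_\tau[\hat\delta(b^+)-\delta_0]^2d\lambda(\tau)\le\begin{cases}N^{-4\alpha/(2\alpha+k-D)+o(1)},&D\le k-2\alpha,\\ C/N,&D>k-2\alpha.\end{cases}$$

### 4.2. An Automatic Estimator and Its Exceptional Shifts

The budget $b^+$ depends on $\alpha$ and $D$. We remove this dependence by the method of Lepski (1990). Let $\sigma_b=L(1/\bar N+b/\bar N^2)^{1/2}$, and define

$$\hat b=\min\{b\in\mathcal B:|\hat\delta(b)-\hat\delta(b')|\le2\sigma_{b'}\text{ for all }b'\in\mathcal B,\ b'\ge b\},\qquad \hat\delta=\hat\delta(\hat b).\tag{4.6}$$

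This estimator uses none of $s,t,s_0,M,D$ or $\lambda$.

Fix a model and a measure $\lambda$ with exponent $D$, enlarging $M$ if necessary. Put

$$Z_\ell(\tau)=E\Big[1_{\mathcal G_\ell}\sum_{b\ge b^+}\mathrm{Bias}_b(\tau)^2/\sigma_b^2\Big].$$

For $b\ge b^+$ we have $b^{-\kappa}\le b/\bar N^2$. So (4.4) gives $\int Z_\ell\,d\lambda\lesssim1/L$, which is summable over $\ell$. Hence $Z_\ell(\tau)\to0$ for $\lambda$-almost every $\tau$.

At such a shift, (3.3) and Markov's inequality show that $|\hat\delta(b)-\delta_0|\le\sigma_b$ for all $b\ge b^+$, with probability tending to one. On that event $b^+$ passes the test in (4.6). Consequently

$$\hat b\le b^+,\qquad |\hat\delta-\delta_0|\le3\sigma_{b^+}.\tag{4.7}$$

If $D\le k-2\alpha$, the error bound in (4.7) is $N^{-2\alpha/(2\alpha+k-D)+o(1)}$.

If $D>k-2\alpha$, then (4.7) gives $\hat b=b_0$ with probability tending to one. The same summability argument, applied to (4.5), gives $\mathrm{Bias}_{b_0}(\tau)=o_p(N^{-1/2})$ for $\lambda$-almost every $\tau$. The degenerate part of the U-statistic has variance $O(|S(b_0)|/N^2)=o(1/N)$. Since $S(b_0)$ contains a growing nonrandom cube, (3.1) gives $E_\tau(r-r_0)^2\to0$. The training sample has size $o(N)$, so the Hoeffding decomposition yields

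$$\sqrt N(\hat\delta-\delta_0)=\frac1{\sqrt N}\sum_{i=1}^N2[r_0(z_i)-\delta_0]+o_p(1).\tag{4.8}$$

This is the expansion that holds under classical smoothness conditions, and it implies asymptotic normality.

Now suppose that $\dim\mathcal X_\rho(\hat\delta)>D>d(\rho)$ for some $\rho\in[\rho_*,1/2]$. Frostman's lemma places a measure with exponent $D$ on $\mathcal X_\rho(\hat\delta)$. But $D>d(\rho)$ means that $2\alpha/(2\alpha+k-D)>\rho$. By (4.7) or (4.8), the rate $N^{-\rho}$ holds almost everywhere for this measure, which is a contradiction. The same argument applies to the Borel set on which (4.8) fails. Taking $\lambda$ to be a point mass covers $\rho<\rho_*$. We conclude

**Proposition 4.2.** *In every model satisfying Assumptions 1 and 2, the estimator (4.6) has the following properties.*

*(a) The set $\mathcal X_\rho(\hat\delta)$ is empty for $\rho<\rho_*$. It has Hausdorff dimension at most $d(\rho)$ for $\rho_*\le\rho\le1/2$.*

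*(b) The expansion (4.8) holds for all $\tau$ outside a set of Hausdorff dimension at most $k-2(s+t)$.*

### 4.3. Lower Bounds for All Estimators

In this subsection $w$ is uniform. The pair $(u,v)$ is independent of $w$ and bivariate normal, with unit variances and covariance $\delta_0$. The argument adapts the aligned perturbations of Robins et al. (2009) by making them periodic, so that alignment recurs on a lattice of shifts. We then superimpose such perturbations in the manner of Ritov and Bickel (1990).

**One sample size.** Fix $\rho\in(\rho_*,1/2)$, and set

$$\Delta=N^{-\rho},\quad q=\lceil(N^2\Delta^2\log N)^{1/k}\rceil,\quad Q=\lfloor(\Delta\log^4N)^{-1/\alpha}/q\rfloor,\quad K=Qq.$$

Then

$$Q\to\infty,\qquad \frac{k\log Q}{\log K}\to d(\rho),\qquad \iota\equiv(\Delta K^\alpha)^{1/2}\le\log^{-2}N.\tag{4.9}$$

Let $G$ be the real, centered, stationary Gaussian trigonometric polynomial with covariance function

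$$R(w)=(2q+1)^{-k}\sum_{|\xi|\le q}e_{Q\xi}(w).$$

Independently, let $\epsilon$ be a random sign and let $\theta$ be uniform on $[-2,2]$. Start from any fixed $(\bar\mu,\bar g,\bar\delta)$ with $|\bar\delta|\le1/4$, and put

$$\mu=\bar\mu+\iota K^{-t}G,\qquad g=\bar g+\epsilon\,\iota K^{-s}G,\qquad \delta_0=\bar\delta+\Delta\theta.\tag{4.10}$$

We have $E\|G\|_s\le(1+K)^s$, and likewise for $t$. By Bernstein's derivative inequality, $\sup|G|$ is at most twice its maximum over a grid of $(CK)^k$ points, so $E\sup|G|\le C\sqrt{\log N}$. The two added functions therefore have expected supremum norms, and expected Sobolev norms of orders $t$ and $s$ respectively, at most $C/\log N$.

Let $F$ be the set of shifts within maximum-norm distance $1/(8kK)$ of the lattice $Q^{-1}\mathbf Z^k$. For $\tau\in F$, every phase in $R(\tau)$ is within $\pi/4$ of a multiple of $2\pi$. Hence $1/2\le R(\tau)\le1$.

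Fix $\tau\in F$ and $\theta_0\in[-2,0]$. Compare the two hypotheses

$$(\epsilon,\theta)=(1,\theta_0)\qquad\text{and}\qquad(\epsilon,\theta)=(-1,\theta_0+2R(\tau)),$$

with $G$ integrated out. Their values of $\delta_0$ differ by at least $\Delta$.

Given the $w_i$, the vector of all $x_i$ and $y_i$ is Gaussian under both hypotheses. The means agree, and the covariance matrices $\Sigma_+$ and $\Sigma_-$ have eigenvalues at least $1/2$. These matrices agree within the $x$ block and within the $y$ block. They also agree in the entries for $(x_i,y_i)$, which equal $\bar\delta+\Delta(\theta_0+R(\tau))$. For $i\ne j$, their entries for $(x_i,y_j)$ differ by $2\Delta R(w_j+\tau-w_i)$.

The symmetrized Kullback–Leibler divergence is

$$\tfrac12\mathrm{tr}\big[\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\big]\le2\,\mathrm{tr}\big[(\Sigma_+-\Sigma_-)^2\big].$$

Its expectation over the $w_i$ is at most $16N^2\Delta^2(2q+1)^{-k}\le16/\log N$. By Pinsker's inequality, the total variation distance between the hypotheses is eventually below $1/5$.

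For any estimator, the two probabilities of an error of at least $\Delta/2$ thus sum to at least $4/5$. The pair $(\epsilon,\theta)$ has density $1/8$. Integrating over $\theta_0\in[-2,0]$ gives

$$\Pr\{|\tilde\delta-\delta_0|\ge\Delta/2\}\ge1/5\qquad\text{for every }\tau\in F,\tag{4.11}$$

where the probability includes the draw of $(G,\epsilon,\theta)$.

Take $(\bar\mu,\bar g,\bar\delta)=0$, so that Assumptions 1 and 2 hold with probability tending to one. Let $\lambda$ be uniform on $F$. The mass it gives to a cube of side $h$ is at most

- $C(hK)^kQ^{-k}$ when $h\le1/K$;
- $CQ^{-k}$ when $1/K\le h\le1/Q$;
- $Ch^k$ when $h\ge1/Q$.

Here $C$ depends only on $k$. If $D<d(\rho)$, then eventually $Q^k\ge K^D$, and all three bounds are at most $Ch^D$. So $\lambda$ satisfies (2.4), and (4.11) gives a worst-case averaged mean squared error of at least $C^{-1}N^{-2\rho}$. Letting $\rho$ decrease to $2\alpha/(2\alpha+k-D)$ and using Proposition 4.1 proves

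**Proposition 4.3.** *For $0\le D<k-2\alpha$,*

$$\inf_{\tilde\delta}\ \sup\int E_\tau[\tilde\delta-\delta_0]^2d\lambda(\tau)=N^{-4\alpha/(2\alpha+k-D)+o(1)}.$$

*The infimum is over all estimators. The supremum is over models satisfying Assumptions 1 and 2 and measures $\lambda$ satisfying (2.4).*

**One model for all sample sizes and rates.** Fix a sequence of estimators $\tilde\delta$. Let $\rho_1,\rho_2,\dots$ list every rational number in $(\rho_*,1/2)$ infinitely often. At stage $m$ we use the construction above with $\rho=\rho_m$ and $N=N_m$. Choose $N_m$ recursively, so large that (4.11) holds and

$$\log N_m\ge2^mN_{m-1},\qquad \log Q_m\ge m\max_{m'<m}\log(100kK_{m'}),\qquad \Big|\frac{k\log Q_m}{\log K_m}-d(\rho_m)\Big|\le\frac1m,\tag{4.12}$$

with $N_0=K_0=1$.

Let $(\mu,g,\delta_0)$ be the sum of independent increments (4.10) from all stages. The expected norms of the increments are summable, so Assumptions 1 and 2 hold almost surely, for some $M$. Since $\Delta_m\le\log^{-4}N_m$, all partial sums of $\delta_0$ lie in $[-1/4,1/4]$, and the stages after $m$ change $\delta_0$ by at most $\Delta_m/4$.

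Consider the model truncated after stage $m$. For samples of size $N_m$, its total variation distance from the full model is at most $C\sqrt{N_m}$ times the sum of the $L^2$ norms of the omitted parts of $\mu$, $g$ and $\delta_0$. This follows from Pinsker's inequality. The bound does not depend on $\tau$, and by (4.12) its expectation is at most $C2^{-m}$. It therefore tends to zero almost surely.

Let $\pi_m(\tau)$ be the sampling probability, in the truncated model at sample size $N_m$, that $\tilde\delta$ errs by at least $\Delta_m/2$. It is a function of the first $m$ increments. For $\tau\in F_m$, its conditional expectation given the earlier increments is at least $1/5$, by (4.11). Hence $\pi_m(\tau)\ge1/10$ with conditional probability at least $1/10$.

Fix a rational $\rho'\in(\rho_*,1/2)$ and a shift in

$$F(\rho')=\bigcap_{m:\rho_m=\rho'}F_m.$$

By the conditional Borel–Cantelli lemma, almost surely $\pi_m(\tau)\ge1/10$ for infinitely many $m$ with $\rho_m=\rho'$. In the full model, almost surely,

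$$P_\tau\{|\tilde\delta-\delta_0|\ge N^{-\rho'}/4\}\ge1/20\quad\text{for infinitely many }N.\tag{4.13}$$

This implies $\tau\in\mathcal X_\rho(\tilde\delta)$ for every $\rho>\rho'$.

It remains to measure $F(\rho')$, which is the $k$-fold product of a subset of the circle. We use a standard bound (Falconer 2003, Example 4.6). Suppose that each interval at level $i-1$ of a Cantor construction contains at least $n_i\ge2$ intervals at level $i$, separated by gaps of at least $\eta_i$, where $\eta_i$ decreases to zero. Then the limit set has dimension at least

$$\liminf_i\frac{\log(n_1\cdots n_{i-1})}{-\log(n_i\eta_i)}.$$

For consecutive stages $m'<m$ with rate $\rho'$, we may take $n_i=\lfloor Q_m/(8kK_{m'})\rfloor$ and $\eta_i=1/(2Q_m)$. By (4.12), the numerator is at least $(1-o(1))\log Q_{m'}$, and the denominator is $(1+o(1))\log K_{m'}$. Each factor thus has dimension at least $d(\rho')/k$. The dimension of a product is at least the sum of the dimensions, so $\dim F(\rho')\ge d(\rho')$.

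For each rational $D\in(0,d(\rho'))$, choose a probability measure with exponent $D$ on $F(\rho')$. By Fubini's theorem, almost every draw of the model satisfies (4.13) at almost every shift for that measure. There are countably many pairs $(\rho',D)$, so one draw works for all of them. For this draw, $\dim\mathcal X_\rho(\tilde\delta)\ge d(\rho')$ for every rational $\rho'\in(\rho_*,\rho)$. Since $d$ is continuous, we have shown

**Proposition 4.4.** *Let $0\le t\le s$ and $0<s+t<k/2$. For every sequence of estimators $\tilde\delta$ there is a model with uniform design and normal errors, satisfying Assumptions 1 and 2 for some $M$, in which*

$$\dim\mathcal X_\rho(\tilde\delta)\ge k-2(s+t)\frac{1-\rho}\rho\qquad\text{for all }\rho\in(\rho_*,1/2].$$

### 4.4. Interpretation

Propositions 4.2 and 4.4 identify (1.2) as the exact worst-case dimension of the exceptional set at each rate. For instance, take $k=10$ and $s=t=2$. The minimax rate is $N^{-4/9}$. Yet for any admissible pair of regressions, $\sqrt N$ normality can fail only on a set of dimension at most two in the ten-dimensional space of shifts. A continuously distributed displacement in any three coordinates restores it almost surely.

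The restriction $t\le s$ is used only in the upper bounds. It reflects the fact that the frequencies are learned from the rougher regression, whose energy is easier to detect.

The restriction can be removed when $w$ is uniform and independent of $(u,v)$. Our estimator depends on the $w_i$ only through their differences, and replacing $w$ by $w+\tau$ then transfers the shift from $g$ to $\mu$. If $t>s$ in such a model, Propositions 4.1 and 4.2 hold for the estimator with the roles of $x$ and $y$ exchanged.

## 5. Ratios of Density-Weighted Covariances

Consider the partially linear model of Example 2.3, with $x=\mu(w)+v$. Let $\hat\delta^y$ be the U-statistic with kernel $\mathcal K_{S(b_0)}$. Let $\hat\delta^x$ and $\hat\delta^u$ be the same statistic with $y$ replaced by $x$ and by $y-\beta_0x$. The kernel is built from $(x,w)$ alone, so it is common to all three. The estimator $\hat\beta=\hat\delta^y/\hat\delta^x$ therefore satisfies the residual identity of Powell and Stoker,

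$$\hat\beta-\beta_0=\hat\delta^u/\hat\delta^x.\tag{5.1}$$

For the denominator, (3.2) and (3.3) with $y=x$ show that $\hat\delta^x\to E[f(w)v^2]$ in probability. No rate is needed. For the numerator, the derivation of (4.8) applies to $\hat\delta(b_0)$ with response $g(w+\tau)+u$, and here $E[uv|w]=0$. This proves

**Proposition 5.1.** *In the model of Example 2.3, suppose that Assumptions 1 and 2 hold and that $E[f(w)v^2]>0$. For all $\tau$ outside a set of Hausdorff dimension at most $k-2(s+t)$,*

$$\sqrt N(\hat\beta-\beta_0)\to\mathcal N\Big(0,\ \frac{E[f(w)^2u^2v^2]}{\{E[f(w)v^2]\}^2}\Big)\quad\text{in distribution}.$$

## 6. Conclusion

The bias of a density-weighted covariance depends on how its two regression functions are aligned. Under our assumptions, each dimension of randomness in their relative position removes one dimension from the minimax rate, until the parametric rate is reached. The shifts at which a given rate fails have worst-case dimension (1.2). To obtain these gains with a kernel estimator, the kernel must be chosen from the data.

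The results have limits. They do not improve the worst case at a prescribed shift, and they offer no protection when the application itself forces the two regressions into alignment. The selection rule searches a very large family of sets, so it shows what is statistically possible and is not a practical algorithm. The lower bounds are proved for the covariance and not for the ratio. We have not treated rough design densities, or shifts of the rougher regression under a general design.
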